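# A non-vanishing gain for Hybrid Generative-Discriminative classifiers in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed dimension, a Hybrid Generative-Discriminative (HGD) estimator is known to improve on both pure estimators, under a sign condition and by an amount of order $n^{-2}$. We study the hybrid of Gaussian Naive Bayes and logistic regression when the dimension $d$ is proportional to the sample size $n$. For Gaussian classes with a random signal, we prove that some hybrid beats both pure estimators by a constant if and only if the correlations ignored by Naive Bayes do not vanish. For the classification entropy this holds at every ratio $d/n$. For the error rate it holds at every ratio below the separability threshold. No sign condition is assumed, and a tradeoff chosen on held-out data achieves the gain.

## 1 Introduction

A probabilistic classifier can be fitted through the joint likelihood of inputs and labels, or through the conditional likelihood of the labels. The first choice suffers when the input model is wrong, and the second when data are scarce [1]. Hybrid methods combine the two [2, 3, 4], and the basic theoretical question is when the combination is strictly better than both.

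Bouchard [5, Theorem 2] gave a sufficient condition. If the model is wrong and a certain derivative $a$ of the variance term is negative, then a tradeoff of order $1/n$ beats both pure estimators for large $n$. Liang, Bach, Bouchard and Jordan [6] derived the full second-order expansion, in which the gain has order $n^{-2}$, and analysed a plug-in tradeoff. More recently, Dæhlen, Hjort and Hobæk Haff [7] obtained limit laws for tuned hybrids. Lam and Wang [8] showed that perturbations of empirical risk minimization gain only at second order without correct side information. These results concern a fixed dimension. They do not cover samples only a few times larger than the dimension, where the real-data gains of [5] were observed.

When $d/n$ tends to a constant, the performance of convex classifiers is described by nonlinear fixed-point equations. This is known for logistic regression [9, 10] and for Gaussian mixtures [11, 12, 13, 14]. Two of the closest works compare classifiers along a path. Mignacco et al. [12] show that the class-mean classifier is optimal for balanced spherical classes. Dobriban and Wager [15] compute the error along the regularized discriminant analysis path under a random signal. To our knowledge, no strict improvement over both ends of the HGD path has been proved in this regime.

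We prove such an improvement, by determining the signs of the derivatives of the fixed point at both ends of the path. Compared with [5, 6]:

- the gain is a constant instead of $O(n^{-2})$, and $n$ need not be large relative to $d$;
- the sign that [5] assumes is proved, and the remaining condition is necessary as well as sufficient;
- the error rate is covered along with the entropy;
- the whole limiting gain survives a data-driven choice of the tradeoff.

The price is a narrower setting. The results of [5, 6] apply to general smooth models, while ours concern Gaussian Naive Bayes and Gaussian classes. Section 2 defines the estimators, section 3 contains the results, and section 4 shows that the gain can be very large.

## 2 Hybrid Generative-Discriminative models

We observe $n$ independent pairs $(x_i,c_i)\in\mathbb R^d\times\{-1,1\}$ and write $y_i=c_ix_i$, with average $\bar y$. The generative model is Gaussian Naive Bayes with symmetric means,
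$$\mathbf P(x,c|\theta,v)=\tfrac12\prod_{j=1}^d\phi(x_j;\,cv_j\theta_j,\,v_j),$$
where $\phi(\cdot\,;\mu,v)$ is the $\mathcal N(\mu,v)$ density. The variances $v_j$ may be fixed at 1, as in the simulations of [5], or learned under a flat prior. All results hold for both versions. In either case $-\log\mathbf P(c|x,\theta)=\ell(c\theta^Tx)$, where
$$\ell(u)=\log(1+e^{-2u}),\qquad p(u):=-\ell'(u)=1-\tanh u,\qquad \ell''=p(2-p).$$

Following [3, 5], the HGD estimator maximizes $(1-\lambda)$ times the conditional log-likelihood, plus $\lambda$ times the joint log-likelihood, plus a log-prior. We use the prior $\mathcal N(0,I)$ on $\theta$. Put $L_\lambda(u)=(1-\lambda)\ell(u)-\lambda u$. After eliminating $v$,
$$\hat\theta_\lambda=\arg\min_\theta\ \frac1n\sum_{i=1}^nL_\lambda(\theta^Ty_i)+\lambda\sum_{j=1}^dF(\sqrt{T_j}\,\theta_j)+\frac{|\theta|^2}{2n}.\tag{1}$$
The discriminative estimator is $\hat\theta_0$ and the generative one is $\hat\theta_1$.

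For fixed variances, $T_j=1$ and $F(t)=t^2/2$. For learned variances, $T_j=\frac1n\sum_iy_{ij}^2$ and $F(t)=\frac12\min_{v>0}(1/v+\log v-1+vt^2)$, so that $F'(t)=2t/(1+\sqrt{1+4t^2})$. In both cases $F$ is even and convex, $F(0)=0$, and
$$|F'(t)|\le|t|,\qquad F'(t)=t+O(|t|^3),\qquad F(t)\ge\tfrac14\min(t^2,|t|).\tag{2}$$

**True distribution** The label is uniform and $x|c\sim\mathcal N(c\Sigma\theta^*,\Sigma)$, where $\Sigma$ has unit diagonal. The conditional model is then correct, with parameter $\theta^*$. The generative model is wrong unless $\Sigma=I$.

**Losses** Define $m(\theta)=\theta^T\Sigma\theta^*$, the *scale* $r(\theta)=(\theta^T\Sigma\theta)^{1/2}$ and the *margin* $\varrho=m/r$ (with $\varrho(0)=0$). Let $G\sim\mathcal N(0,1)$, with distribution function $\Phi$. The classification entropy and the error rate on a new point are
$$C(\theta)=\mathbb E\,\ell\big(r(\varrho+G)\big),\qquad \mathrm{err}(\theta)=\Phi(-\varrho).\tag{3}$$

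## 3 Theoretical results

We use the following conditions.

- **C1** $d/n\to\gamma\in(0,\infty)$. The eigenvalues of $\Sigma$ stay in a compact interval of $(0,\infty)$, and their empirical distribution converges to a law $H$.
- **C2** $\theta^*\sim\mathcal N(0,\Sigma^{-1}g(\Sigma)/d)$, where $g$ is continuous and positive on that interval.
- **C3** $g(\sigma)$ is nondecreasing and $g(\sigma)/\sigma$ is nonincreasing.

C2 is a random-effects assumption in the spirit of [15], and expected losses include the average over $\theta^*$. C3 covers isotropic coefficients ($g\propto\sigma$), a signal that is isotropic after whitening ($g$ constant), and all powers in between. The estimators use neither $\Sigma$ nor $g$.

Since $\int\sigma\,dH=1$, we have $\frac1d\sum_{j\ne k}\Sigma_{jk}^2\to\int(\sigma-1)^2dH$. Thus $H=\delta_1$ means exactly that the squared correlations per feature vanish.

Write $s=\int g\,dH$, $X_\pm=\max(\pm X,0)$, and
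$$\gamma^*=\min_{|t|<1}\frac{\mathbb E(\sqrt s\,t+G)_-^2}{1-t^2}\in(0,\tfrac12].$$
This is the threshold above which the training data become linearly separable [12, 13].

Given $m\in\mathbb R$ and $r,\tau>0$, let the random variable $u$ solve
$$u=m+rG+\tau\psi,\qquad\psi=-L_\lambda'(u)=(1-\lambda)p(u)+\lambda.\tag{4}$$
Set $A=\mathbb E\psi$, $D=\mathbb E\psi^2$, $B=-\mathbb E[G\psi]/r$ and $R(\sigma)=(B+\lambda/\sigma)^{-1}$. For $\lambda<1$, $\psi$ is strictly decreasing in $G$, so $B>0$. The fixed-point equations are
$$m=A\int gR\,dH,\qquad r^2=\int(A^2g+\gamma D)R^2\,dH,\qquad\tau=\gamma\int R\,dH.\tag{5}$$

Equations of this type are known [11, 14]. We give a proof because we also need learned variances and the endpoint $\lambda=0$. It uses a Hilbert space formulation, as in [16], and the following result.

**Convex Gaussian min-max theorem** (CGMT, [17]) *Let $W\in\mathbb R^{n\times d}$, $\mathbf G\in\mathbb R^n$ and $h\in\mathbb R^d$ have independent standard normal entries. Let $S,S'$ be compact and $Q$ continuous. Put*
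$$V_1=\min_{\beta\in S}\max_{z\in S'}\{z^TW\beta+Q(\beta,z)\},\qquad V_2=\min_{\beta\in S}\max_{z\in S'}\{|\beta|\mathbf G^Tz+|z|h^T\beta+Q(\beta,z)\}.$$
*Then $\Pr(V_1<t)\le2\Pr(V_2\le t)$. If $S,S'$ are convex and $Q$ is convex-concave, then also $\Pr(V_1>t)\le2\Pr(V_2\ge t)$.*

**Theorem 1** (*limiting losses*) *Assume C1 and C2.*

*(i) If $0<\lambda\le1$, or if $\lambda=0$ and $\gamma<\gamma^*$, then (5) has a solution. For every solution, $(m(\hat\theta_\lambda),r(\hat\theta_\lambda))\to(m,r)$ in probability.*

*(ii) The resulting limits $r_\lambda,\varrho_\lambda,C_\lambda,\mathrm{err}_\lambda$ are continuous on $(0,1)$. For $\lambda>0$, both losses also converge in expectation.*

*(iii) If $\gamma\ge\gamma^*$, then $C(\hat\theta_0)\to C_0:=\infty$ in probability.*

**Proof** Steps 1–4 assume $\lambda<1$. We write $\|\cdot\|$ for $L^2$ norms.

*Step 1: a value function.* For $e\ge0$ let
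$$\mathcal M_\lambda(m,r,e)=\inf_{\|V\|\le e}\mathbb EL_\lambda(m+rG+V).$$
This function is convex, Lipschitz and even in $r$, hence nondecreasing in $r\ge0$.

In (4), $\tau\psi$ increases continuously from 0 to $\infty$ with $\tau$. So every $e>0$ equals $\tau\sqrt D$ for exactly one $\tau$. The choice $V=\tau\psi$ is then optimal, because for $\|V\|\le e$,
$$\mathbb EL_\lambda(m+rG+V)\ge\mathbb EL_\lambda(u)-\mathbb E[\psi(V-\tau\psi)]\ge\mathbb EL_\lambda(u).$$
Moreover $\partial_\tau(\tau^2D)=2\tau\mathbb E[\psi^2/(1+\tau L_\lambda''(u))]>0$, so $\tau$ and $\mathcal M_\lambda$ are smooth for $r,e>0$. Differentiation under the expectation is valid here and below, since all derivatives of $u$ grow at most polynomially in $G$. Using $\mathbb E[\psi\,d(\tau\psi)]=\sqrt D\,de$, we obtain
$$\nabla\mathcal M_\lambda=(-A,\ rB,\ -\sqrt D),\qquad\partial_\lambda\mathcal M_\lambda=-\mathbb E[\ell(u)+u].\tag{6}$$

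*Step 2: existence.* In $L^2(gH)\oplus L^2(\gamma H)$ put $\bar\nu=(1,0)$ and $\bar h=(0,1)$. On the half-space $\langle\bar h,b\rangle\ge0$ consider the continuous convex functional
$$\mathcal F(b)=\mathcal M_\lambda(\langle\bar\nu,b\rangle,\|b\|,\langle\bar h,b\rangle)+\tfrac\lambda2\langle b,b/\sigma\rangle.$$
A minimizer is nonzero, since $\mathcal F$ decreases from 0 along $\bar\nu$. It also has $\langle\bar h,b\rangle>0$. Otherwise we could delete its second component without increasing $\mathcal F$, and then decrease $\mathcal F$ at first order by moving along $\bar h$. By (6), a minimizer therefore satisfies $(B+\lambda/\sigma)b=A\bar\nu+\sqrt D\,\bar h$, which gives (5).

For $\lambda>0$, $\mathcal F$ is strongly convex, so a minimizer exists. It is continuous in $\lambda$, because $\mathcal F$ is continuous in $\lambda$ uniformly on bounded sets.

For $\lambda=0$, projecting $b$ on the span of $\bar\nu,\bar h$ reduces the problem to minimizing
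$$\mathcal E(q)=\mathcal M_0(\sqrt s\,q_1,|q|,\sqrt\gamma\,q_2),\qquad q\in\mathbb R\times[0,\infty).$$
Suppose $\gamma<\gamma^*$. Put $t=q_1/|q|$, $X=\sqrt s\,t+G$ and $Y=\min(X_-,K)$. For large $K$, the difference $\|Y\|-\sqrt{\gamma(1-t^2)}$ has a positive lower bound on $|t|\le1$. For $\|V\|\le\sqrt{\gamma(1-t^2)}$,
$$K\,\mathbb E(X+V)_-\ge-\mathbb E[Y(X+V)]\ge\|Y\|(\|Y\|-\|V\|).$$
Since $\ell(u)\ge2u_-$, the function $\mathcal E$ grows at least linearly in $|q|$, and it attains its minimum.

*Step 3: convergence.* Let $\beta=\Sigma^{1/2}\theta$, $\nu=\Sigma^{1/2}\theta^*$ and $P(\beta)=\sum_jF(\theta_j)$. Gaussian and chi-square tail bounds show that the event
$$\max_j|\bar y_j|\le n^{-1/4},\qquad\max_j|T_j-1|\le n^{-1/4}\tag{7}$$
fails with probability smaller than any power of $1/n$. By (2), setting $T_j=1$ and dropping the prior changes the objective (1) by $o_P(1)$, uniformly on bounded sets.

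Write $L_\lambda(u)=\max_{z\in I}\{-zu-L^*(z)\}$ with $I=[\lambda,2-\lambda]$. The function $L^*$ is convex and continuous on $I$, and smooth in its interior. It satisfies $L^*(\psi)=-\psi u-L_\lambda(u)$ and $(L^*)'(\psi)=-u$.

We have $\theta^Ty_i=\nu^T\beta+(W\beta)_i$ for a standard Gaussian matrix $W$. The CGMT, applied conditionally on $\nu$, leads to the auxiliary objective
$$\mathcal A(\beta)=\mathcal M_n(m',r',e')+\lambda P(\beta),\qquad(m',r',e')=(\nu^T\beta,\ |\beta|,\ h^T\beta/\sqrt n),$$
$$\mathcal M_n(m',r',e')=\max_{z\in I^n}\Big\{-\frac1n\sum_i\big[z_i(m'+r'G_i)+L^*(z_i)\big]-\frac{e'|z|}{\sqrt n}\Big\}.$$

Fix any $(m,r,\tau)$, put $e=\tau\sqrt D$, and let $u_i,\psi_i$ solve (4) at $G=G_i$. By Cauchy–Schwarz, $e|z|/\sqrt n\ge\frac1n\sum_iz_i\tau\psi_i-o_P(1)$ uniformly in $z$. Hence
$$\mathcal M_n(m,r,e)\le\mathbb EL_\lambda(u)+o_P(1).\tag{8}$$
For a lower bound take $z_i=\psi_i+\epsilon\chi(G_i)$, where $\chi$ is bounded with compact support and $\epsilon$ is small. The law of large numbers and Taylor's formula give, uniformly on bounded sets,
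$$\mathcal M_n(m',r',e')\ge\mathbb EL_\lambda(u)-\mathbb E[(\psi+\epsilon\chi)\Delta]-O(\epsilon^2)-o_P(1),\tag{9}$$
where $\Delta=(m'-m)+(r'-r)G+(e'-e)\psi/\sqrt D$.

Now let $(m,r,\tau)$ solve (5), and put $\beta^\circ=R(\Sigma)(A\nu+\sqrt{D/n}\,h)$. By concentration of Gaussian quadratic forms, its triple $(m',r',e')$ tends to $(m,r,e)$. The vector $\Sigma^{-1/2}\beta^\circ$ is centred Gaussian with covariance of norm $O(1/d)$, so its largest coordinate tends to 0. By (2), $\nabla P(\beta^\circ)=\Sigma^{-1}\beta^\circ+o_P(1)$, and $P(\beta^\circ)$ tends to a constant $P^\circ$. Let $\mathcal A^*=\mathbb EL_\lambda(u)+\lambda P^\circ$. Then (8) gives $\mathcal A(\beta^\circ)\le\mathcal A^*+o_P(1)$.

Up to an additive constant, $-\mathbb E[\psi\Delta]+\lambda P(\beta)$ equals
$$-A\nu^T\beta+rB|\beta|-\sqrt{D/n}\,h^T\beta+\lambda P(\beta).$$
This function is convex, and its gradient at $\beta^\circ$ is $o_P(1)$. So (9) yields, on the ball $|\beta|\le r+1$,
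$$\mathcal A(\beta)\ge\mathcal A^*-\epsilon\,\mathbb E[\chi\Delta]-O(\epsilon^2)-o_P(1).$$
The functions $1,G,\psi$ are linearly independent on a large compact interval. Four choices of $\chi$ therefore make $\mathbb E[\chi\Delta]$ equal to $\pm(m'-m)$ and $\pm(r'-r)$.

Fix $\eta\in(0,1)$ and take $\epsilon$ small. On the part of the ball where $\max(|m'-m|,|r'-r|)\ge\eta$, $\mathcal A$ exceeds $\mathcal A^*$ by a constant. Apply the first CGMT inequality to this part and the second to the whole ball. With probability tending to 1, the minimizer of (1) over the ball lies outside this part. It is then interior, so by convexity it is the global minimizer.

*Step 4: $\lambda=0$ and $\gamma\ge\gamma^*$.* A solution of (5) would satisfy $rB=\sqrt{sA^2+\gamma D}$. Take $t$ attaining $\gamma^*$ and $X=\sqrt s\,t+G$. Then
$$0<\mathbb E[\psi X_+]=\mathbb E[\psi X]+\mathbb E[\psi X_-]\le\sqrt s\,At-rB+\sqrt{\gamma D(1-t^2)}\le0,$$
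a contradiction. By Step 2, $\mathcal E$ does not attain its infimum.

By (8), (9) and the Lipschitz property, $\mathcal M_n\to\mathcal M_0$ uniformly on bounded subsets of $\{r,e\ge0\}$. The function $\mathcal M_n$ is nonincreasing in $e'$. If $\beta$ has coordinate $q_1$ along $\nu$ and an orthogonal part of norm $q_2$, the largest possible $e'$ is $\sqrt\gamma\,q_2+o_P(1)$. By the CGMT, the minimum of (1) over $|\beta|\le K$ therefore tends to $\min_{|q|\le K}\mathcal E$.

For every $K$, some larger ball has a strictly smaller limit. Hence $r(\hat\theta_0)\to\infty$. Since $\varrho\le|\nu|\to\sqrt s$, formula (3) gives (iii).

*Step 5: $\lambda=1$, and expectations.* For $\lambda=1$, (1) separates over coordinates. By (2) and (7), $\hat\theta_{1,j}=\bar y_j(1+o_P(1))$ uniformly in $j$. Thus $m\to\int g\sigma\,dH$ and $r^2\to\int(g+\gamma)\sigma^2dH$, in agreement with (5).

For $\lambda>0$, compare (1) with its value at 0. On the event (7), (2) gives $\sum_j\min(\hat\theta_{\lambda,j}^2,|\hat\theta_{\lambda,j}|)=O(1/\lambda+|\bar y|^2)$. Off that event, the prior gives $|\hat\theta_\lambda|=O(n(1+|\bar y|))$. So
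$$\mathbb E|\hat\theta_\lambda|^2=O(\lambda^{-2})\quad\text{uniformly in }\lambda.\tag{10}$$
Since $C(\theta)=O(1+|\theta|(1+|\nu|))$, both losses are uniformly integrable. $\square$

To compare the limits we need some inequalities for the logistic link. Part (c) is the one that decides the sign at the discriminative end.

**Lemma 1** *Let $M,r>0$ and $\kappa\ge0$. Let $u=M+rG+\kappa p(u)$ and $w=1/(1+\kappa\ell'')$, with $p$ and $\ell''$ evaluated at $u$.*

*(a) If $\kappa=0$, then $\mathbb E[up]$ has the sign of $M-r^2$.*

*(b) If $\kappa>0$ and $r^2\le\mathbb Eu$, then $\mathbb E[up]>0$.*

*(c) $\mathbb E[wp^2]\,\mathbb E[wu\ell'']>\mathbb E[wp]\,\mathbb E[wpu\ell'']$.*

*(d) If $r^2\ge M$, then $\mathbb Ep\ge\mathbb E[w\ell'']$.*

**Proof** The odd increasing function $u+\kappa\tanh u$ has law $\mathcal N(M+\kappa,r^2)$. So the density $f$ of $u$ satisfies
$$\frac{f(u)}{f(-u)}=\exp\Big\{\frac{2(M+\kappa)}{r^2}(u+\kappa\tanh u)\Big\},\qquad\text{while}\qquad\frac{p(u)}{p(-u)}=e^{-2u}.$$
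Pairing $u$ with $-u$ proves (a). It also shows that an odd function which is positive on $(0,\infty)$ has positive mean. In particular $\mathbb E\tanh u>0$ and $\mathbb E[wu\ell'']>0$.

(b) We have $r^2\le\mathbb Eu<M+\kappa$. Hence $p(u)f(u)>p(-u)f(-u)$ for all $u>0$.

(c) Put $\bar p=\mathbb E[wp^2]/\mathbb E[wp]$. We must show that $\mathbb E[w(\bar p-p)u\ell'']>0$. If $\bar p\ge1$, this quantity is at least $\mathbb E[wu\ell''\tanh u]>0$, because $\mathbb E[wu\ell'']>0$.

If $\bar p<1$, then $\bar p=p(u_0)$ for some $u_0>0$. Write $u\ell''=p\,k(u)$ with $k(u)=u(1+\tanh u)$. Since $\mathbb E[wp(\bar p-p)]=0$, the quantity equals
$$\mathbb E\big[wp\,(\bar p-p)\,(k(u)-k(u_0))\big].$$
The function $k$ is negative on $(-\infty,0)$ and increasing on $[0,\infty)$. So both differences have the sign of $u-u_0$, and the expectation is positive.

(d) Let $X=r^2+rG$. Gaussian integration by parts gives $r^2(\mathbb Ep-\mathbb E[w\ell''])=\mathbb E[Xp]$. For $t>0$, let $u_\pm=a\pm b$ and $p_\pm$ be the values of $u$ and $p$ at $X=\pm t$. The densities of $X$ at $t$ and $-t$ have ratio $e^{2t}$, so it suffices to prove $\log(p_-/p_+)\le2t$.

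We have $b>0$ and $2t=2b+\kappa(p_--p_+)$. Since $M\le r^2$, also $2a\le\kappa(p_++p_-)$. From $p=e^{-u}/\cosh u$,
$$\log(p_-/p_+)=2b+2\,\mathrm{artanh}(\tanh a\tanh b).$$
This settles the case $a\le0$. If $a>0$, then $p_-/p_+\ge e^{2b}$, and convexity of artanh gives
$$2\,\mathrm{artanh}(\tanh a\tanh b)\le2a\tanh b\le\kappa(p_++p_-)\tanh b\le\kappa(p_--p_+).\qquad\square$$

View the losses (3) as functions of $(r,\varrho)$ with $\varrho>0$. Both have negative derivative in $\varrho$. By Lemma 1(a), $\partial_rC$ has the sign of $r-\varrho$. We call a classifier *overconfident* when $r>\varrho$. **For an overconfident classifier, raising the margin while lowering the scale decreases both losses.**

Equation (4) has the form of Lemma 1, with $M=m+\tau\lambda$, $\kappa=(1-\lambda)\tau$ and $B=(1-\lambda)\mathbb E[w\ell'']$. Every solution of (5) has $m>0$ and satisfies
$$\mathbb E[u\psi]=mA-r^2B+\tau D=\lambda\int(A^2g+\gamma D)\frac{R^2}{\sigma}\,dH.\tag{11}$$

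We first show that no hybrid helps when the correlations vanish. For the error rate this is in substance known [12].

**Proposition 1** (*correct model*) *Assume C1, C2 and $H=\delta_1$. Then $C_\lambda>C_1$ and $\mathrm{err}_\lambda>\mathrm{err}_1$ for every $\lambda<1$ covered by Theorem 1(i).*

**Proof** Identity (11) reads $(1-\lambda)\mathbb E[up]=\lambda(r^2-\mathbb Eu)$. By Lemma 1(b), this forces $r^2>\mathbb Eu>M$. Lemma 1(d) then gives $A\ge B+\lambda$. Since $D>A^2$,
$$r_\lambda^2=\frac{sA^2+\gamma D}{(B+\lambda)^2}>s+\gamma=r_1^2,\qquad\varrho_\lambda=\frac{sA}{\sqrt{sA^2+\gamma D}}<\frac s{\sqrt{s+\gamma}}=\varrho_1.$$
As $r_1>\varrho_1$, both losses are larger at $\lambda$. $\square$

The next two propositions show that each end of the path is overconfident, and that moving inward raises the margin and lowers the scale. Inflation and overconfidence of logistic regression were studied for Gaussian covariates in [9, 18].

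**Proposition 2** (*discriminative end*) *Assume C1–C3 and $\gamma<\gamma^*$. Then $r_0>\varrho_0$. At $\lambda=0$, the right derivative of $r_\lambda$ is negative and that of $\varrho_\lambda$ is positive.*

**Proof** At $\lambda=0$, (11) gives $\mathbb E[up]=0$. Lemma 1(b) then yields
$$r^2>\mathbb Eu>m,\tag{12}$$
so $r_0>\varrho_0$.

*Reduction to two variables.* Put $\omega_1=s^{-1}\int(g/\sigma)\,dH$ and $\omega_2=\int\sigma^{-1}dH$. By C3 and Chebyshev's association inequality,
$$s\le\int\sigma\,dH\int\frac g\sigma\,dH\qquad\text{and}\qquad\int\frac g\sigma\,dH\le s\,\omega_2.$$
Hence $1\le\omega_1\le\omega_2$.

Near the solution at $\lambda=0$, use the unknowns $q_1=m/\sqrt s$, $q_2=(r^2-q_1^2)^{1/2}>0$ and $e=\tau\sqrt D$. Expanding $R$ in $\lambda$ turns (5) into
$$(B+\lambda\omega_1)q_1=\sqrt s\,A+O(\lambda^2),\qquad(B+\lambda\omega_2)q_2=\sqrt{\gamma D}+O(\lambda^2),\qquad e=\sqrt\gamma\,q_2+O(\lambda^2).$$
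Each remainder is $\lambda^2$ times a smooth function of $\lambda$ and the unknowns. Eliminate $e$ with the third equation. By (6), the first two become
$$(1-\lambda)\nabla\mathcal E(q)+\lambda\nabla\Lambda(q)=O(\lambda^2),\qquad\Lambda=\tfrac12(\omega_1q_1^2+\omega_2q_2^2)-\mathbb Eu.\tag{13}$$
Here and in the rest of the proof, $u$ is the optimizer that defines $\mathcal E$. In the coordinates $(r,\varrho)$,
$$u=r(\varrho+G)+\tau p(u),\qquad\mathcal E=\mathbb E\ell(u),$$
with $\tau$ a smooth function of $(r,\varrho)$. By (6), $r\,\partial_r\mathcal E=-\mathbb E[up]$ identically.

*Derivatives at the stationary point.* Let $w=1/(1+\tau\ell'')$ and $\langle f_1,f_2\rangle=\mathbb E[wf_1f_2]$. Let $\Pi$ be the projection on the orthogonal complement of $p$ for this inner product.

Differentiating the equation for $u$ shows that $\partial_\varrho u/w-r$ and $r\,\partial_ru/w-u$ are multiples of $p$. Stationarity of $\mathcal E$ says that $\partial_\varrho u/w$ and $\partial_ru/w$ are orthogonal to $p$. The function $u/w=u+\tau u\ell''$ is also orthogonal to $p$, because $\mathbb E[up]=0$. Therefore
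$$\partial_\varrho u=rw\,\Pi1,\qquad r\,\partial_ru=w\,\Pi u=u-\tau w\,\Pi(u\ell'').\tag{14}$$
Lemma 1(c) says exactly that $\Gamma:=\langle1,\Pi(u\ell'')\rangle>0$. Differentiating $r\,\partial_r\mathcal E=-\mathbb E[up]$ gives
$$\mathcal E_{r\varrho}=\Gamma>0,\qquad r^2\mathcal E_{rr}=\mathbb E[u^2\ell'']-\tau\langle u\ell'',\Pi(u\ell'')\rangle\ge\mathbb E[wu^2\ell'']>0.$$

In the coordinates $q$, the Hessian of $\mathcal E$ is the sum of $rB\,\nabla^2|q|$ and a positive semidefinite matrix, by convexity of $\mathcal M_0$. The first term is positive in every non-radial direction, and $\mathcal E_{rr}>0$ covers the radial one. So the Hessian is positive definite. At a stationary point this does not depend on the coordinates, so $\mathcal E_{\varrho\varrho}>0$ and $J:=\mathcal E_{rr}\mathcal E_{\varrho\varrho}-\Gamma^2>0$.

Next, $\Lambda=\frac{r^2}2\{\omega_2-(\omega_2-\omega_1)\varrho^2/s\}-\mathbb Eu$, and the term in braces is at least $\omega_1\ge1$. By (12) and (14),
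$$r\Lambda_r\ge r^2-\mathbb Eu+\tau\Gamma>0,\qquad\Lambda_\varrho\le-r\langle1,\Pi1\rangle<0.$$
The implicit function theorem applied to (13) gives a smooth branch of solutions of (5). By Theorem 1 this branch is $(r_\lambda,\varrho_\lambda)$. Its derivatives at 0 are
$$\frac{dr_\lambda}{d\lambda}=\frac{\Gamma\Lambda_\varrho-\mathcal E_{\varrho\varrho}\Lambda_r}J<0,\qquad\frac{d\varrho_\lambda}{d\lambda}=\frac{\Gamma\Lambda_r-\mathcal E_{rr}\Lambda_\varrho}J>0.\qquad\square$$

**Proposition 3** (*generative end*) *Assume C1–C3 and $H\ne\delta_1$. Then $r_1>\varrho_1$. At $\epsilon=0$, the right derivative of $r_{1-\epsilon}$ is negative and that of $\varrho_{1-\epsilon}$ is positive.*

**Proof** Put $a_k=\int g\sigma^kdH$, $t_k=\int\sigma^kdH$ and $S_k=a_k+\gamma t_k$. Apply C3 and Chebyshev's inequality under the weights $\sigma\,dH$ and $\sigma^2dH$. This gives
$$1\le t_2/t_1\le a_2/a_1\le t_3/t_2.$$
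Since $H$ is not a point mass, Cauchy–Schwarz gives $a_2/a_1<a_3/a_2$. Consequently
$$1\le S_2/S_1\le a_2/a_1<S_3/S_2.\tag{15}$$

At $\lambda=1$ we have $A=D=1$ and $B=0$, whatever the unknowns. The solution is $(m,r^2,\tau)=(a_1,S_2,\gamma)$, and $u\sim\mathcal N(S_1,S_2)$. In particular $r^2\ge S_1>m$, so $r_1>\varrho_1$. The right sides of (5) do not depend on the unknowns at $\lambda=1$. The implicit function theorem therefore gives a smooth branch for $\lambda=1-\epsilon$.

Let $A_1=\mathbb Ep(u)$ and $B_1=\mathbb E\ell''(u)$ at $\lambda=1$. Up to $O(\epsilon^2)$,
$$A=1-\epsilon+\epsilon A_1,\qquad D=A^2,\qquad B=\epsilon B_1,\qquad AR(\sigma)=\sigma\{1+\epsilon(A_1-B_1\sigma)\}.$$
Substituting in (5),
$$\frac{d\log r}{d\epsilon}=A_1-B_1\frac{S_3}{S_2},\qquad\frac{d\log\varrho}{d\epsilon}=B_1\Big(\frac{S_3}{S_2}-\frac{a_2}{a_1}\Big).$$
The second expression is positive by (15). Integration by parts and Lemma 1(a) give $S_1A_1-S_2B_1=\mathbb E[up]\le0$. Hence $A_1\le B_1S_2/S_1<B_1S_3/S_2$, and the first expression is negative. $\square$

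To choose the tradeoff from the data, hold out $\lceil\sqrt n\rceil$ points. On the remaining points, fit (1) for every multiple of $2^{-\lceil\log_2\log n\rceil}$ in $(0,1)$. Let $\hat\theta_{\rm val}$ be the fit with the smallest held-out value of the loss under consideration. We can now state the main result.

**Theorem 2** (*wrong model*) *Assume C1–C3. Let $\mathcal R$ be the classification entropy, with any $\gamma>0$, or the error rate, with $\gamma<\gamma^*$. The following are equivalent:*

*(i) $H\ne\delta_1$;*

*(ii) there are constants $\lambda\in(0,1)$ and $\eta>0$ such that, for all large $n$,*
$$\mathbb E\,\mathcal R(\hat\theta_\lambda)\le\min\big\{\mathbb E\,\mathcal R(\hat\theta_0),\ \mathbb E\,\mathcal R(\hat\theta_1)\big\}-\eta.\tag{16}$$

*Moreover $\limsup_n\mathbb E\,\mathcal R(\hat\theta_{\rm val})\le\inf_{0<\lambda<1}\mathcal R_\lambda$. Under (i), the data-driven estimator $\hat\theta_{\rm val}$ therefore also satisfies (16) for some $\eta>0$.*

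**Proof** If $H=\delta_1$, Proposition 1 and Theorem 1(ii) rule out (16).

Suppose $H\ne\delta_1$. By Proposition 3, $\mathcal R_\lambda<\mathcal R_1$ for all $\lambda<1$ close to 1. If $\gamma<\gamma^*$, Proposition 2 gives $\mathcal R_\lambda<\mathcal R_0$ for all small $\lambda>0$. If $\gamma\ge\gamma^*$, then $C_0=\infty$. Choosing $\lambda$ near the better end gives $\mathcal R_\lambda<\min(\mathcal R_0,\mathcal R_1)$.

The expected losses at $\lambda$ and at 1 converge by Theorem 1(ii). Fatou's lemma gives $\liminf\mathbb E\,\mathcal R(\hat\theta_0)\ge\mathcal R_0$. This proves (16).

For the last claim, condition on $\theta^*$ and the fitting sample. The held-out loss of $\hat\theta_\lambda$ is unbiased, with standard deviation $O(n^{-1/4}(1+|\hat\theta_\lambda|))$. By (10), the expected largest deviation over the grid is $O(n^{-1/4}\log^2n)$. So $\mathbb E\,\mathcal R(\hat\theta_{\rm val})$ exceeds the expected loss at any grid point by at most $o(1)$. Holding out $o(n)$ points does not change $\gamma$, and every dyadic $\lambda\in(0,1)$ eventually belongs to the grid. Continuity of $\mathcal R_\lambda$ completes the proof. $\square$

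## 4 Illustration

Theorem 2 gives the sign of the gain. The following example shows how large it can be. Take $g\equiv s$, and split the features into independent blocks of size $k^3$, with correlation $1/k$ inside each block. Put $\mathrm{err}^\circ=\Phi(-s/\sqrt{s+\gamma})$.

**Proposition 4** (*size of the gain*) *Fix $s,\gamma>0$. No estimator of $\theta$ has a limiting error rate below $\mathrm{err}^\circ$. If $\gamma<\gamma^*$, then $\mathrm{err}_0>\mathrm{err}^\circ$, and $\mathrm{err}_0$ does not depend on $k$. For every $\epsilon>0$ there are $k$ and $\lambda\in(0,1)$ with*
$$\mathrm{err}_1>\tfrac12-\epsilon,\qquad C_1>1/\epsilon,\qquad\mathrm{err}_\lambda<\mathrm{err}^\circ+\epsilon,\qquad C_\lambda<\mathbb E\,\ell(s+\sqrt{s+\gamma}\,G)+\epsilon.$$

**Proof** Given the data, $\nu=\Sigma^{1/2}\theta^*$ is Gaussian with covariance of norm $O(1/d)$. Its mean is $\frac s{s+d/n}\Sigma^{-1/2}\bar y$, whose norm tends to $s/\sqrt{s+\gamma}$. This bounds the margin of any estimator, up to $o_P(1)$.

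At $\lambda=0$, system (5) does not involve $H$. It gives $\varrho_0=s/\sqrt{s+\gamma D/A^2}$ with $D>A^2$.

As $k\to\infty$, the spectral law $H_k$ tends weakly to $\delta_1$, while $t_2=1+(k^3-1)/k^2\to\infty$. Hence $r_1^2=(s+\gamma)t_2\to\infty$ and $\varrho_1=s/r_1\to0$. This proves the first two inequalities.

For $H=\delta_1$, the implicit function argument of Proposition 3 still applies. For $\lambda$ near 1 it gives a solution of (5) with invertible Jacobian, close to $(s,\sqrt{s+\gamma},\gamma)$. Fix such a $\lambda<1$. Near this solution $B$ is bounded away from 0, so $R$ and its derivatives in $B$ are bounded uniformly in $\sigma>0$. The system for $H_k$ therefore converges locally in $C^1$ to the system for $\delta_1$. For large $k$ it has a nearby solution, and Theorem 1 gives the last two inequalities. $\square$

A hybrid can thus be nearly optimal while Naive Bayes is nearly at chance level and logistic regression stays a fixed distance from the optimum. Taking $\gamma\ge1/2$ and $s$ large, its entropy can be below $\epsilon$ while that of both pure estimators exceeds $1/\epsilon$.

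## 5 Conclusion

For Gaussian Naive Bayes and logistic regression in proportional dimension, hybrid learning gives a constant gain exactly when the ignored correlations do not vanish. The reason is the same at both ends of the path. The pure estimator is overconfident, and a small amount of the other likelihood improves its direction while reducing its scale.

As in [5], the comparison is with the two ends of the HGD path under a common fixed prior. We make no claim against logistic regression with a separately tuned penalty. For $\gamma\ge\gamma^*$, Proposition 3 still improves on the generative error rate, but the comparison with the discriminative error rate is not settled here. Non-Gaussian classes and signals that violate C3 also remain open.

## References

[1] A. Y. Ng and M. I. Jordan. On discriminative vs. generative classifiers: A comparison of logistic regression and naive Bayes. In *NIPS 14*, 2002.

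[2] R. Raina, Y. Shen, A. Y. Ng, and A. McCallum. Classification with hybrid generative/discriminative models. In *NIPS 16*, 2004.

[3] G. Bouchard and B. Triggs. The tradeoff between generative and discriminative classifiers. In *COMPSTAT*, 2004.

[4] J. A. Lasserre, C. M. Bishop, and T. P. Minka. Principled hybrids of generative and discriminative models. In *CVPR*, 2006.

[5] G. Bouchard. Bias-variance tradeoff in hybrid generative-discriminative models. In *ICMLA*, 2007.

[6] P. Liang, F. Bach, G. Bouchard, and M. I. Jordan. Asymptotically optimal regularization in smooth parametric models. In *NIPS 22*, 2009.

[7] I. Dæhlen, N. L. Hjort, and I. Hobæk Haff. The asymptotic effect of tuning parameters. arXiv:2603.27679, 2026.

[8] H. Lam and T. Wang. Achieving first-order statistical improvements in data-driven optimization: From no-free-lunch to amplified decision perturbation. arXiv:2608.04312, 2026.

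[9] P. Sur and E. J. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 116, 2019.

[10] E. J. Candès and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics*, 48, 2020.

[11] X. Mai, Z. Liao, and R. Couillet. A large scale analysis of logistic regression: Asymptotic performance and new insights. In *ICASSP*, 2019.

[12] F. Mignacco, F. Krzakala, Y. M. Lu, P. Urbani, and L. Zdeborová. The role of regularization in classification of high-dimensional noisy Gaussian mixture. In *ICML*, 2020.

[13] Z. Deng, A. Kammoun, and C. Thrampoulidis. A model of double descent for high-dimensional binary linear classification. *Information and Inference*, 11, 2022.

[14] B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, and L. Zdeborová. Learning Gaussian mixtures with generalized linear models: Precise asymptotics in high-dimensions. In *NeurIPS*, 2021.

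[15] E. Dobriban and S. Wager. High-dimensional asymptotics of prediction: Ridge regression and classification. *Annals of Statistics*, 46, 2018.

[16] A. Montanari, F. Ruan, Y. Sohn, and J. Yan. The generalization error of max-margin linear classifiers. arXiv:1911.01544, 2019.

[17] C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. In *COLT*, 2015.

[18] Y. Bai, S. Mei, H. Wang, and C. Xiong. Don't just blame over-parametrization for over-confidence: Theoretical analysis of calibration in binary classification. In *ICML*, 2021.
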